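# Sharp Limits to Stochastic Resonance in Weakly Modulated Neural Excitable Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the signal-to-noise ratio of a mean field excitatory medium can be in linear response, when the firing function is any bounded, nondecreasing Lipschitz function. For oscillations of the resistance there is a ceiling fixed by the highest steady state. It holds exactly in the adiabatic limit, and at each fixed frequency up to a correction that vanishes at strong coupling. A monostable medium resting at zero potential is thereby limited to one quarter of what a bistable medium can reach. For oscillations of the threshold a single ceiling holds at every frequency, gain and coupling. At fixed nonzero frequency and strong coupling, we construct monostable and bistable media whose resonance peaks approach these ceilings.

## I. INTRODUCTION

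Stochastic resonance (SR) is usually recognized by a maximum of the signal-to-noise ratio (SNR) as a function of the noise level [1]. Once the maximum is known to exist, it is natural to ask how high it can be, and which features of the system decide its height.

Vilar, Solé and Rubí [2], developing Ref. [3], studied a mean field model of excitatory neural tissue in which either the membrane resistance or the firing threshold oscillates. They computed the SNR for weak coupling, slow modulation and a step firing function, and they simulated the logistic case. SR appeared for both modulations, in monostable as well as in bistable media. This leaves open how much can be gained with other firing functions and couplings, and whether bistability brings any advantage.

For additive forcing, resonances are known in bistable neurons [4] and in overdamped single wells [5,6], and in linear response the output SNR cannot exceed that of the input [7]. For parametric forcing, the best general bound we know is the fluctuation-response inequality [8], extended to finite frequencies by Dechant [9] and derived from an exact identity in Ref. [10]. It bounds the SNR by the mean square of the perturbing force. For the threshold, this quantity diverges with the gain of the neurons. For the resistance, it does not give the decay of the SNR at high noise, and it misses the optimal constant for monostable media.

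Here we find the optimal limits, to leading order in the modulation amplitude $\alpha$. Let $\kappa$ be the leak rate, $\varepsilon$ the coupling, $D$ the noise level, and $a$ the highest steady state of the noiseless medium. The ceilings for the resistance and for the threshold are

$$
\mathcal C_R=\frac{\pi\alpha^2(\varepsilon+\kappa a)^2}{16D},
\qquad
\mathcal C_\theta=\frac{\pi\alpha^2\kappa^2}{4D}. \tag{1}
$$

The first holds exactly for slow modulation, and up to a factor $1+o(1)$ at any fixed frequency as $\varepsilon^2/\kappa D\to\infty$. The second holds for all parameters. At any fixed nonzero frequency, both are approached as $\varepsilon\to\infty$ by resonance peaks placed at a prescribed noise level. Since $0\le\kappa a\le\varepsilon$, in this limit a second, active state is worth a factor of four when the resistance oscillates, and nothing when the threshold does.

Section II introduces the model and its linear response. Sections III and IV treat the resistance and the threshold. Section V discusses the results and their restrictions.

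## II. MEAN FIELD MODEL

The averaged transmembrane potential obeys

$$
dx=[-\kappa x+\varepsilon\Phi(x)]\,dt+\sqrt{2D}\,dW, \tag{2}
$$

with $\kappa,\varepsilon,D>0$. The firing function $\Phi:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, with no restriction on its slope. The logistic function of Ref. [2] is an example. We call $\Phi$ *sigmoidal* if it is convex up to some point and concave afterwards.

Let $a\in[0,\varepsilon/\kappa]$ be the largest solution of $\kappa x=\varepsilon\Phi(x)$. We call the medium *quiescent* if $a=0$, that is, if it is monostable and rests at zero potential.

The resistance is modulated by replacing $\kappa$ with $\kappa(1+\alpha\cos\omega t)$. The threshold is modulated by replacing $\Phi(x)$ with $\Phi(x-\alpha\cos\omega t)$. To first order in $\alpha$, the mean potential then oscillates with amplitude $\alpha|\mathcal A(\omega)|$. As in Ref. [2], we define

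$$
\mathrm{SNR}=\frac{S(\omega)}{N(\omega)},\qquad
S=\frac\pi2\alpha^2|\mathcal A|^2,\qquad
N=\int_{-\infty}^\infty C(t)\cos\omega t\,dt,
$$

where $C$ is the stationary autocovariance of the unmodulated medium. The value at $\omega=0$ is the adiabatic limit.

In the derivations we take $\kappa=1$ by a choice of time unit. Put $F=\varepsilon\Phi$, and define the potential by $U'=x-F$, $U(0)=0$. The stationary density is $p=e^{-U/D}/Z$. Brackets denote averages over $p$, $\|\cdot\|$ is the norm of $L^2(p)$, and $m=\langle x\rangle=\langle F\rangle$.

The adjoint of $\partial=d/dx$ is $\partial^*f=-(pf)'/p$. The generator of Eq. (2) is $L=-D\partial^*\partial$, and its partner is

$$
A=D\partial\partial^*=-L+U''.
$$

Since $U'-x$ and $U''$ are bounded, $A$ is self-adjoint with discrete spectrum. It is strictly positive, because $\partial^*f=0$ forces $f\propto1/p\notin L^2(p)$. The standard commutation formula [11] gives $(e^{tL}f)'=e^{-tA}f'$ whenever $f,f'\in L^2(p)$.

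The response of the mean potential to an impulse of a force $u(x)$ is therefore $\langle u\,(e^{tL}x)'\rangle=\langle u\,e^{-tA}1\rangle$. Hence $\mathcal A=\langle ug\rangle$, where

$$
g=(z+A)^{-1}1,\qquad z=i\omega.
$$

Our two modulations correspond to $u=-x$ and $u=-F'$.

Let $\mu$ be the spectral measure of $A$ in the constant function $1$. It is a probability measure with mean $\langle U''\rangle$. From $C'(t)=-D\langle e^{-tA}1\rangle$ for $t>0$ we get $C(t)=D\int\lambda^{-1}e^{-\lambda|t|}d\mu$. Thus $N=2D\|g\|^2$, a special case of the identity of Ref. [10]. We arrive at

$$
\mathrm{SNR}=\frac{\pi\alpha^2}{4D}H^2,\qquad
H_R=\frac{|\langle xg\rangle|}{\|g\|},\qquad
H_\theta=\frac{|\langle F'g\rangle|}{\|g\|}. \tag{3}
$$

In this notation the inequality of Ref. [9] is the Cauchy–Schwarz bound $H\le\|u\|$.

Because the medium is excitatory, $U''=1-F'\le1$. Integration by parts, $\langle U'f\rangle=D\langle f'\rangle$, then gives

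$$
\|U'\|^2=D\langle U''\rangle\le D. \tag{4}
$$

Moreover, $\lambda$ is increasing and $(\lambda^2+\omega^2)^{-1}$ is decreasing, so they are negatively correlated under $\mu$. Therefore

$$
D\|\partial^*g\|^2=\int\frac{\lambda\,d\mu}{\lambda^2+\omega^2}
\le\langle U''\rangle\|g\|^2\le\|g\|^2. \tag{5}
$$

## III. OSCILLATIONS OF THE RESISTANCE

### A. Slow and broadband modulation

We begin by comparing the impulse responses to the forces $x$ and $1$,

$$
r(t)=\langle x\,e^{-tA}1\rangle,\qquad \chi(t)=\langle e^{-tA}1\rangle.
$$

Set

$$
b=\frac{a+\varepsilon}2,\qquad M(x)=\min\{\max(x,a),\varepsilon\}.
$$

By Eq. (3), the ceiling $\mathcal C_R$ corresponds to $H_R=b$.

We have $F\le M$, because $F\le a$ to the left of $a$ and $F(x)\le\min(x,\varepsilon)$ to the right. The function $M$ is nondecreasing and 1-Lipschitz, and $M(x)+M(2b-x)=2b$. It follows that

$$
F(x)+F(y)\le\max(2b,\,x+y). \tag{6}
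$$

In particular, $U'(b+s)+U'(b-s)\ge0$ for $s\ge0$. Also $U'\ge0$ on $[b,\infty)$. Hence

$$
p(b-s)\ge p(b+s),\qquad p'(b+s)\le0\qquad(s\ge0). \tag{7}
$$

Now start two copies of Eq. (2) at points $x\le y$ with $x+y\le2b$. Drive them with opposite noises until they meet, and with the same noise afterwards. This is the reflection coupling of Ref. [12]. Before they meet, the noise cancels in their sum:

$$
\frac d{dt}(x_t+y_t)=-(x_t+y_t)+F(x_t)+F(y_t).
$$

By Eq. (6), the right side is nonpositive whenever $x_t+y_t\ge2b$. So $x_t\le y_t$ and $x_t+y_t\le2b$ until the meeting, and consequently $|y_t-b|\le|x_t-b|$ at all times.

Fix $t$ and let $v=e^{tL}f$, with $f(x)=-(x-b)^2/2$. The coupling shows that $v(x)\le v(y)$ whenever $x\le y$ and $x+y\le2b$. Thus $v'(b-s)\ge0$ and $v(b+s)\ge v(b-s)$ for $s>0$. Using the symmetry of $A$ and Eq. (7),

$$
\begin{aligned}
b\chi(t)-r(t)=\langle v'\rangle
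&\ge\int_0^\infty[v'(b+s)+v'(b-s)]\,p(b+s)\,ds\\
&=\int_0^\infty[v(b+s)-v(b-s)]\,[-p'(b+s)]\,ds\ \ge0.
\end{aligned}
$$

There is no boundary term at infinity, since $v$ grows at most quadratically.

Apart from $F$ being bounded and Lipschitz, this argument used only $F\le M$. It therefore applies to the process $-x$, whose current $-F(-x)$ is nonpositive, with $M\equiv0$ and $b=0$. For that process $r$ changes sign, so $r\ge0$. Altogether,

$$
0\le r(t)\le b\,\chi(t)\qquad\text{for all }t\ge0. \tag{8}
$$

Integrating over $t$ gives $0\le\langle xg\rangle\le b\langle g\rangle\le b\|g\|$ at $\omega=0$.

We may also convolve Eq. (8) with a finite positive measure $q$, square, and apply Plancherel's theorem. This gives

$$
\int|\hat q|^2|\langle xg\rangle|^2d\omega
\le b^2\int|\hat q|^2|\langle g\rangle|^2d\omega
\le b^2\int|\hat q|^2\|g\|^2d\omega .
$$

**Result 1.** *For every $\Phi$, $\kappa$, $\varepsilon$ and $D$, the adiabatic SNR satisfies $\mathrm{SNR}_R\le\mathcal C_R$. Moreover, for every filter whose impulse response is a finite positive measure $q$,*

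$$
\int|\hat q(\omega)|^2S(\omega)\,d\omega\le\mathcal C_R\int|\hat q(\omega)|^2N(\omega)\,d\omega .
$$

This covers Lorentzian low-pass filters of any bandwidth, as well as the unfiltered spectrum.

The adiabatic bound is sharp at high noise. At $\omega=0$ one checks directly that

$$
g(x)=\frac1{Dp(x)}\int_x^\infty(y-m)p(y)\,dy,\qquad
\langle xg\rangle=\frac{\mathrm{Cov}(x,x^2)}{2D}.
$$

In the variable $\xi=x/\sqrt D$, the density is proportional to $\exp[-\xi^2/2+D^{-1/2}\Gamma_D(\xi)]$. Here $|\Gamma_D'|\le\varepsilon$, and $\Gamma_D(\xi)\to\xi F(\pm\infty)$ for $\pm\xi>0$ as $D\to\infty$.

It follows that $g\to1$ pointwise in $\xi$, with $|g|\le\mathrm{const}\,(1+|\xi|)$, so $\|g\|\to1$. Expanding the covariance to first order in $D^{-1/2}$, we find that $\langle xg\rangle$ tends to the Gaussian average of $(\xi^3-\xi)\Gamma_\infty/2$. Thus

$$
H_R\to\tfrac12[F(-\infty)+F(\infty)].
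$$

The limit equals $b$ for $F(x)=M((x+a)/2)$, and for every quiescent medium with $\Phi(\infty)=1$.

For these quiescent media, the high-noise law of Ref. [2] is therefore an upper bound on the adiabatic SNR at all noise levels and couplings. The prefactor printed in the arXiv version of Ref. [2] is 16 times ours. Its defining integrals evaluate to $N=2D/\kappa^2$ and to the susceptibility $-1/2\kappa$, rather than $D/2\kappa^2$ and $-1/\kappa$, which accounts for the difference.

### B. Modulation at a fixed frequency

Equation (8) does not compare individual Fourier components, so a fixed $\omega>0$ needs another argument. We split the force $x$ into a part of size about $b$ and a part $\varphi$ to which the medium hardly responds. By rescaling $x$ we may take $D=1$.

Define

$$
\psi=\min\{(x-a)_+,1\},\qquad \eta(x)=\int_{-\infty}^x\psi,\qquad
T(x)=\int_x^\infty p,\qquad Q=T/p,
$$

and let

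$$
\varphi=-\frac{(\eta T)'}{2p}=\frac{\eta-\psi Q}2 .
$$

Then $\langle\varphi\rangle=0$ and

$$
\partial^*\varphi=\frac{(\eta T)''}{2p}=\tfrac12\left(\psi'Q-2\psi+\eta U'\right). \tag{9}
$$

On $[a,\infty)$ we have $U'\ge(x-\varepsilon)_+$, and so

$$
Q(x)\le(\varepsilon-x)_++\sqrt{\pi/2}\le Q_0\equiv\varepsilon-a+\sqrt{\pi/2}\qquad(x\ge a). \tag{10}
$$

Since $\eta\ge x-a-\frac12$, it follows that

$$
0\le x-\varphi\le b+1+\tfrac12(x-\varepsilon)_+\qquad(x\ge a).
$$

For $x<a$ we have $\varphi=0$. The distance from $x$ to $[0,\varepsilon]$ is at most $|U'(x)|$, so $|x-\varphi|\le b+1+|U'|$ everywhere. Equation (4) now gives

$$
\|x-\varphi\|\le b+2. \tag{11}
$$

Next we estimate Eq. (9). For its first term, $\|\psi'Q\|^2=\int_a^{a+1}QT\,dx\le Q_0$. For its last term, put $I_k=\langle\eta^2U'^k\rangle$, and recall that $U'\ge0$ wherever $\eta\neq0$. Integrating by parts, and using $\langle\varphi\rangle=0$, $U''\le1$ and Eq. (4),

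$$
I_1=2\langle\eta\psi\rangle\le2\langle\eta\rangle=2\langle\psi Q\rangle\le2Q_0,
$$

$$
I_3=2\langle\eta\psi U'^2\rangle+2\langle\eta^2U'U''\rangle\le2\sqrt{I_2}+2I_1 .
$$

Since $y^2\le y+y^3/4$ for $y\ge0$, we obtain $I_2\le3Q_0+\frac12\sqrt{I_2}$. Hence $\|\eta U'\|=\sqrt{I_2}\le\sqrt{3Q_0}+\frac12$, and

$$
\|\partial^*\varphi\|\le\frac{1+\sqrt3}2\sqrt{Q_0}+\frac54\le2\sqrt\varepsilon+3. \tag{12}
$$

Multiplying $(z+A)g=1$ by $\varphi$ and averaging yields $z\langle\varphi g\rangle=-\langle(\partial^*\varphi)(\partial^*g)\rangle$. By Eq. (5), $|\langle\varphi g\rangle|\le\|\partial^*\varphi\|\,\|g\|/\omega$. Together with Eqs. (11) and (12), this gives

$$
H_R\le b+2+\frac{2\sqrt\varepsilon+3}{\omega}.
$$

Finally, we divide by $b\ge\varepsilon/2$ and restore the units.

**Result 2.** *Let $\sigma=\sqrt{\kappa D}/\varepsilon$. For every $\Phi$ and every $\omega>0$,*

$$
\mathrm{SNR}_R\le\mathcal C_R\left[1+4\sigma+\frac\kappa\omega\left(4\sqrt\sigma+6\sigma\right)\right]^2. \tag{13}
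$$

### C. Resonance peaks that reach the ceiling

We now show that the ceiling is approached at the top of a resonance curve. The potential will consist of a narrow resting well and a wide, nearly flat region at higher energy. Agudov and Krichigin [6] found that a steep well with gently sloping sides produces SR under additive forcing, and we push that idea to its limit.

Fix $\omega>0$, $D_*>0$ and $\gamma\in[0,1]$. For large $\varepsilon$, set

$$
a=\gamma\varepsilon,\quad s=\varepsilon^{-1/2},\quad
\Lambda=\varepsilon-a+\sqrt\varepsilon,\quad
\Delta=D_*\ln\Lambda,\quad \theta=\sqrt{\Delta+sa}-s,
$$

and define

$$
F(x)=\min\left\{2(x-\theta)_+,\ (x+s)_+,\ M(x-s^4)\right\}. \tag{14}
$$

This function is nondecreasing, takes values in $[0,\varepsilon]$, and does not depend on $D$. Note that $\theta\to\infty$ and $\theta=O(\varepsilon^{1/4})$.

The slope $U'$ equals $x$ up to $\theta$, and then decreases as $2\theta-x$. Its continuation depends on $\gamma$.

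* If $\gamma=0$, it falls to $s^4$ and keeps this value up to $\varepsilon+s^4$. The medium is quiescent.
* If $\gamma>0$, it falls to $-s$ and keeps this value up to $a-s$. It then rises with unit slope to $s^4$, and keeps that value up to $\varepsilon+s^4$. The medium is bistable, with stable states $0$ and $a$.

In both cases $U'=x-\varepsilon$ beyond $\varepsilon+s^4$, and $|U''|\le1$ everywhere. For $\gamma=0$ and $\gamma=1$ the successive slopes of $F$ are $0,2,1,0$, so that $F$ is sigmoidal.

For $\gamma>0$, integration gives $U(a)=(\theta+s)^2-sa=\Delta$. For $\gamma=0$ it gives $U(2\theta)=\theta^2+o(1)=\Delta+o(1)$. At fixed $D$, the contributions to $Z$ are therefore as follows.

* The piece with $U'=s^4$ contributes $(\varepsilon-a)e^{-\Delta/D}[1+o(1)]$.
* The piece with $U'=-s$, if present, contributes $D\sqrt\varepsilon\,e^{-\Delta/D}[1+o(1)]$. This weight is concentrated within $O(\sqrt\varepsilon)$ of $a$.
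* The pieces with $U''\ne0$ contribute $O(1)$. Here we use that the concave piece has length at most $2\theta$, and that $U\ge\theta^2/2$ on it.

Suppose first that $D>D_*$. The linear pieces have total weight of order $\Lambda^{1-D_*/D}$, which diverges. Hence $\|U''\|\to0$, and

$$
\|zg-1\|=\|(z+A)^{-1}U''\|\le\|U''\|/\omega\to0. \tag{15}
$$

The law of $x/\varepsilon$ tends to the uniform law on $[\gamma,1]$, which is a point mass if $\gamma=1$. Since $\|x\|\le\varepsilon+\sqrt D$ by Eq. (4), we get $m=b+o(\varepsilon)$. Equations (3) and (15) then give $H_R/b\to1$.

Suppose next that $D\le D_1<D_*$, and let $P$ be the probability that $x>\theta$. We have $Z\ge\sqrt{\pi D/2}$, so the same decomposition gives

$$
\frac PD\le KD^{-3/2}\left[\theta e^{-\theta^2/2D}+\Lambda e^{-(\Delta-1)/D}\right],
$$

with $K$ depending only on $D_*$. For large $\varepsilon$ the right side increases with $D$ on $(0,D_1]$, and at $D_1$ it tends to zero. Thus

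$$
\sup_{0<D\le D_1}P/D\to0. \tag{16}
$$

Since $H_R\le\|x\|\le\|F\|+\|U'\|\le\varepsilon\sqrt P+\sqrt D$, the quantity $\mathrm{SNR}_R/\varepsilon^2$ tends to zero uniformly on $(0,D_1]$.

On $[D_1,\infty)$, Eq. (13) gives $\mathrm{SNR}_R\le\mathcal C_R(D)+o(\varepsilon^2)$ uniformly. The SNR is continuous in $D$, $\mathcal C_R$ is proportional to $\varepsilon^2/D$, and $D_1<D_*$ is arbitrary. These estimates therefore determine the position and the height of the global maximum.

**Result 3.** *Fix $\kappa,\omega,D_*>0$ and $\gamma\in[0,1]$, and let $\varepsilon\to\infty$. The media (14) have $\kappa a=\gamma\varepsilon$ and satisfy*

$$
\frac{\mathrm{SNR}_R}{\mathcal C_R}\to
\begin{cases}0,&D<D_*,\\ 1,&D>D_*.\end{cases}
$$

*The global maximum of the SNR over $D$ lies at $D_*+o(1)$ and has height $[1+o(1)]\,\mathcal C_R(D_*)$.*

By Results 2 and 3, the highest possible peak at $D_*$ is, in this limit,

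$$
\frac{\pi\alpha^2\varepsilon^2}{16D_*}\quad\text{for quiescent media},\qquad
\frac{\pi\alpha^2\varepsilon^2}{4D_*}\quad\text{for bistable media}.
$$

Sigmoidal firing functions suffice in both cases.

The second value, as an upper bound, also follows from the inequality $H_R\le\|x\|$ of Ref. [9]. The first does not. Our quiescent example has $\langle x^2\rangle\sim\varepsilon^2/3$ for $D>D_*$, so that inequality cannot give a ratio below $1/3$.

### D. The correction in Eq. (13) is needed

Finally, we show that the bracket in Eq. (13) cannot be replaced by $1$ for all media. Take $D=1$ and $F=\min(\varepsilon^3x_+,\varepsilon)$, so that $a=b=\varepsilon$ for large $\varepsilon$. We fix $\omega>2$ and let $\varepsilon\to\infty$; implied constants may depend on $\omega$.

The density $p_0=p(0)$ is exponentially small in $\varepsilon^2$, and the region $x<\varepsilon^{-2}$ has probability at most $2p_0$. Hence $\varepsilon-m$ and $\langle F'\rangle$ are $O(\varepsilon p_0)$, and $\mathrm{Var}\,F\le2\varepsilon^2p_0$.

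Let $h=(z-L)^{-1}(F-m)$ and $w=h'=(z+A)^{-1}F'$, so that $(1+z)g=1+w$. Put $X=\|w\|^2$ and $Y=\langle\bar wAw\rangle=\|Lh\|^2$. The spectral theorem gives $\omega^2\|h\|^2+Y=\mathrm{Var}\,F$ and $X\le\|h\|\sqrt Y$. Thus $Y\le2\varepsilon^2p_0$, and $\|h\|^2$ and $X$ are $O(\varepsilon^2p_0)$. The equation for $w$ gives

$$
\langle F'w\rangle=Y-i\omega X,\qquad
(1+z)\langle w\rangle=\langle F'\rangle+\langle F'w\rangle=O(\varepsilon^2p_0).
$$

Let $B=\langle(x-\varepsilon)(1+w)\rangle$. We have $A(x-\varepsilon)=2(x-\varepsilon)+\varepsilon F'+\rho$, where $\rho=\varepsilon-F-xF'$. This remainder vanishes for $x>\varepsilon^{-2}$, and $|\rho|\le\varepsilon$. Testing $(z+A)(1+w)=1+z$ against $x-\varepsilon$ yields

$$
(2+i\omega)B=-\varepsilon(Y-i\omega X)+O(\varepsilon^2p_0).
$$

Since $\|1+w\|^2-|\langle1+w\rangle|^2\le X$, it follows that

$$
\begin{aligned}
\|1+w\|^2(H_R^2-\varepsilon^2)
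&\ge2\varepsilon\,\mathrm{Re}\,B-2\varepsilon|B||\langle w\rangle|-\varepsilon^2X\\
&=\varepsilon^2\,\frac{(\omega^2-4)X-4Y}{\omega^2+4}+O(\varepsilon^3p_0).
\end{aligned}\tag{17}
$$

It remains to bound $X$ from below. Let $\ell=\omega^{-1/2}$ and $J=\int_{-\ell}^{\ell}|h'|\,dx$. On $[-\ell,\ell]$ we have $p\ge p_0/2$, so $X\ge p_0J^2/4\ell$.

On $[\ell/2,\ell]$ the ratio $p/p_0$ diverges, so the bound on $\|h\|$ forces $|h|=o(\varepsilon)$ at some point there. Hence $|h|\le J+o(\varepsilon)$ on $[-\ell,0]$. On this last interval $zh-h''+xh'=-m$. Integrating this equation against the symmetric tent function of unit area on $[-\ell,0]$ gives

$$
m\le(\omega+4\omega+2)J+o(\varepsilon).
$$

So for large $\varepsilon$ we have $J\ge\varepsilon/8\omega$ and $X\ge\varepsilon^2p_0\,\omega^{-3/2}/256$.

For any sufficiently large fixed $\omega$, the right side of Eq. (17) is then at least a positive multiple of $\varepsilon^4p_0$ once $\varepsilon$ is large. These media have $\mathrm{SNR}_R>\mathcal C_R$, although by Result 2 the relative excess tends to zero.

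## IV. VARIATION OF THE THRESHOLD

For the threshold we use a projection argument in the manner of Mori [13]. Let $\Pi f=f-\langle f\rangle$, and let $A_\perp$ be the operator $\Pi A\Pi$ on functions of zero mean. It is self-adjoint, because the constants lie in the domain of $A$, and it is strictly positive.

Recall that $A1=1-F'$. The equation $(z+A)g=1$ therefore splits into

$$
(1+z)\langle g\rangle-\langle F'g\rangle=1,\qquad
(z+A_\perp)\Pi g=\langle g\rangle\,\Pi F'. \tag{18}
$$

The second equation gives $\langle F'g\rangle=\Sigma(z)\langle g\rangle$, with

$$
\Sigma(z)=\langle F'\rangle+\int\frac{d\mu_\perp(\lambda)}{\lambda+z},
$$

where $\mu_\perp$ is the spectral measure of $A_\perp$ in the vector $\Pi F'$. Since the medium is excitatory, $\langle F'\rangle\ge0$, and hence $|\Sigma(i\omega)|\le\Sigma(0)$.

At $z=0$ we have $\langle g\rangle=\int\lambda^{-1}d\mu=\mathrm{Var}(x)/D$. The first equation in (18) then gives $\Sigma(0)=1-D/\mathrm{Var}(x)$. As $|\langle g\rangle|\le\|g\|$, we conclude that $H_\theta\le\Sigma(0)<1$ at every frequency.

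The media (14) approach this limit. For $D>D_*$ we found $\|F'-1\|=\|U''\|\to0$, which with Eq. (15) gives $H_\theta\to1$. For $D\le D_1<D_*$ we have $H_\theta^2\le\|F'\|^2\le4P$, so by Eq. (16) the SNR tends to zero uniformly. The global maximum is then located as in Sec. III C.

**Result 4.** *For every $\Phi$, $\kappa$, $\varepsilon$, $D$ and $\omega\ge0$,*

$$
\mathrm{SNR}_\theta\le\mathcal C_\theta\left(1-\frac{D}{\kappa\,\mathrm{Var}(x)}\right)^2<\mathcal C_\theta .
$$

*For fixed $\kappa,\omega,D_*>0$ and $\gamma\in[0,1]$, as $\varepsilon\to\infty$, the media (14) have their global maximum at $D_*+o(1)$, with height $[1+o(1)]\,\mathcal C_\theta(D_*)$. This includes both the quiescent and the bistable case.*

The ceiling $\mathcal C_\theta$ is the SNR of a passive membrane driven by a current of amplitude $\kappa\alpha$. In particular, the growth of the SNR as $\varepsilon^2$, found at weak coupling in Ref. [2], must stop whatever the firing function.

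## V. DISCUSSION

Reference [2] showed that SR occurs for both modulations whether or not the medium is bistable. The attainable height of the resonance distinguishes these cases. Under modulation of the resistance it grows as $\varepsilon^2$, and at strong coupling a quiescent medium can reach one quarter of the bistable optimum and no more. Under modulation of the threshold it stays bounded, and one stable state does as well as two.

The relevant parameter is the position of the highest steady state. A monostable medium that fires permanently, $\Phi\equiv1$, has the largest ceiling $\mathcal C_R$ and attains it, but shows no resonance. The unmodulated logistic media of Ref. [2] lie essentially at the two ends of the range: $\kappa a/\varepsilon$ is within $10^{-8}$ of $0$ in the monostable case and of $1$ in the bistable case.

All our statements concern linear response in the scalar mean field model. Our optimal firing functions depend on the coupling and nearly cancel the leak over a wide interval, and we do not claim that logistic functions produce equally high peaks. The correction in Eq. (13) is not uniform as $\omega\to0$, although Result 1 treats $\omega=0$ exactly. We have shown that some correction is needed when $\kappa a=\varepsilon$; whether it can be dropped for quiescent media remains open.

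## References

[1] L. Gammaitoni, P. Hänggi, P. Jung, and F. Marchesoni, Rev. Mod. Phys. **70**, 223 (1998).

[2] J. M. G. Vilar, R. V. Solé, and J. M. Rubí, Phys. Rev. E **59**, 5920 (1999); arXiv:cond-mat/9801261.

[3] J. M. G. Vilar and J. M. Rubí, Phys. Rev. Lett. **77**, 2863 (1996).

[4] A. R. Bulsara, E. W. Jacobs, and F. Moss, in *Advances in Neural Information Processing Systems 4* (1991), p. 67.

[5] M. Evstigneev, P. Reimann, V. Pankov, and R. H. Prince, Europhys. Lett. **65**, 7 (2004).

[6] N. Agudov and A. Krichigin, arXiv:0808.2095.

[7] M. DeWeese and W. Bialek, Nuovo Cimento D **17**, 733 (1995); M. I. Dykman *et al.*, *ibid.* **17**, 661 (1995).

[8] A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).

[9] A. Dechant, arXiv:2510.15228.

[10] E. Kwon, H.-M. Chun, H. Park, and J. S. Lee, arXiv:2605.05038.

[11] P. A. Deift, Duke Math. J. **45**, 267 (1978).

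[12] T. Lindvall and L. C. G. Rogers, Ann. Probab. **14**, 860 (1986).

[13] H. Mori, Prog. Theor. Phys. **33**, 423 (1965).
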